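\documentclass{article}
\usepackage{times}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Short Correctness Proofs for Learners \\ in Partially Observable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bolander, Gierasimczuk and Occhipinti Liberman (2021) proved that an agent in a deterministic, partially observable domain can learn, from finitely many observation traces, everything that interaction can reveal about the domain. We give a short proof of this theorem, for the same learner and the same input. One application of the pigeonhole principle shows that every candidate the learner builds is a domain bisimilar to the real one. That no bisimilar domain is missed then follows without further counting. We also derive their companion theorem, on learning explicit knowledge with dynamic epistemic logic (DEL), from the computation of a single product update.
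\end{abstract}

\section{Introduction}

This paper is about \emph{domain learning} in the sense of Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO}: finding out, by acting, both how an environment works and how much of it one gets to see. We begin with an informal account of their results and of our proofs.

Picture an agent holding a sealed box with some buttons and a display. Each press changes a hidden state, and the display reveals part of that state. The agent may aim for \emph{explicit} knowledge, that is, knowledge of which readings of the display can follow which. It may also aim for \emph{implicit} knowledge, which covers all that can be deduced about the mechanism from experiments. The main theorem of~\cite{BGO}, Theorem~2 there, concerns the second goal. Its learner guesses a hidden state behind every recorded reading, glues the guesses together, and keeps the results that are deterministic. Given enough records, it ends up with exactly the mechanisms that no experiment can tell from the real one.

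Our proof has two steps. First, run a glued candidate side by side with the real mechanism. Every pair of states that they can reach is reached by a short experiment, and all short experiments are on record. So the two always give the same reading, and the candidate has no missing transitions. Second, take any mechanism that behaves like the real one. The part of it visited by the recorded experiments is a candidate. By the first step that part has no missing transitions, so it is the whole mechanism.

Sections~\ref{sec:DEL} and~\ref{sec:domains} fix the setting. Section~\ref{sec:explicit} proves the theorem on explicit knowledge. Section~\ref{sec:implicit} proves the main theorem, and depends only on Section~\ref{sec:domains}. The learning goals, algorithms and two theorems are those of~\cite{BGO}, but our proofs assume no result from there or elsewhere. Section~\ref{sec:related} compares the proofs with earlier work, and Section~\ref{sec:conclusion} contains closing remarks.

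\section{Dynamic epistemic logic (DEL)\label{sec:DEL}}

Fix a finite set $P$ of propositional symbols. A \emph{valuation} is a subset of $P$. We need only formulas built from $P$ with the boolean connectives and the knowledge operator $K$. We abbreviate $K\phi\vee K\neg\phi$ to $\mathit{Kw}\,\phi$.

\begin{definition}
An \emph{epistemic model} $\M=(W,R,V)$ has a finite set $W$ of worlds, an equivalence relation $R$ on $W$, and a map $V:W\to 2^P$. A symbol $p$ holds at $w$ if $p\in V(w)$, and $K\phi$ holds at $w$ if $\phi$ holds throughout the $R$-class of $w$. The $R$-classes are the \emph{components} of $\M$.
\end{definition}

\begin{definition}
An \emph{event model} $\E=(E,Q,\pre,\post)$ has a finite set $E$ of events and an equivalence relation $Q$ on $E$. Each event $e$ carries a formula $\pre(e)$ and a value $\post(e)(p)\in\{\top,\bot,p\}$ for each $p\in P$. The worlds of the \emph{product update} $\M\otimes\E$ are the pairs $(w,e)$ with $\M,w\models\pre(e)$. Two such pairs $(w,e)$ and $(v,f)$ are related if $wRv$ and $eQf$, and $p$ holds at $(w,e)$ if $\M,w\models\post(e)(p)$.
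\end{definition}

As in~\cite{BGO}, worlds of one component that have the same valuation are merged, and isomorphic models are identified. A model with one component is thus simply a non-empty set $X\subseteq 2^P$.

\section{Transition systems and partially observable domains\label{sec:domains}}

Fix a finite non-empty set $A$ of \emph{actions}, and let $\Omega=2^P\times 2^P$. An \emph{observation} $o=(o^+,o^-)\in\Omega$ lists the symbols seen to be true and those seen to be false. The valuations \emph{compatible} with it form the set
\[
\comp(o)=\{t\subseteq P\mid o^+\subseteq t\text{ and }o^-\cap t=\emptyset\}.
\]
Since $A$ and $\Omega$ stay fixed, we leave them out of the notation for domains.

\begin{definition}
A \emph{domain} $\D=(S,T,s_0,\Obs)$ has a finite set $S$ of states, transitions $T\subseteq S\times A\times S$, an initial state $s_0$, and a relation $\Obs\subseteq S\times\Omega$ giving every state an observation. Every state must be reachable from $s_0$. Actions must be \emph{universally applicable}: every state has an $a$-successor for every $a\in A$.

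The domain is \emph{deterministic} if each state $s$ has only one observation, written $\Obs(s)$, and at most one $a$-successor for each $a$. It is \emph{over $P$} if $S\subseteq 2^P$ and observations are noiseless, meaning that $s\in\comp(o)$ for all $(s,o)\in\Obs$. An \emph{isomorphism} of domains is a bijection of states that preserves the initial state, transitions and observations in both directions.
\end{definition}

The domain to be learned is always a deterministic domain $\D=(S,T,s_0,\Obs)$ over $P$. We also need a name for the incomplete structures that a learner handles on the way.

\begin{definition}
A \emph{fragment} is defined like a domain over $P$, except that actions need not be universally applicable. For fragments with the same initial state, $\cup$ and $\subseteq$ are applied separately to states, transitions and observation relations.
\end{definition}

A union of fragments is a fragment, and a fragment contained in a deterministic one is deterministic. In a deterministic domain or fragment, $s\cdot\alpha$ denotes the state reached from $s$ by the action sequence $\alpha\in A^*$. In a fragment it may be undefined.

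\begin{example}\label{ex:counter}
Let $P\neq\emptyset$ and $n=2^{|P|}$, and list the valuations as $v_0,\dots,v_{n-1}$ with $v_{n-1}=P$. For $j\in\{0,1\}$, the \emph{counter domain} $\mathcal{C}_j$ starts in $v_0$. Every action takes $v_i$ to $v_{i+1}$ for $i<n-1$, and takes $v_{n-1}$ to $v_j$. The observation is $(P,\emptyset)$ in $v_{n-1}$ and $(\emptyset,\emptyset)$ elsewhere. In both domains the agent first sees something at step $n-1$. It next sees something at step $2n-1$ in $\mathcal{C}_0$, and at step $2n-2$ in $\mathcal{C}_1$.
\end{example}

\section{Learning explicit domain knowledge\label{sec:explicit}}

\subsection{Compatibility domain and behavioural correctness}

For a non-empty set $X\subseteq 2^P$, let $\obs(X)=(\bigcap X,\;P-\bigcup X)$. This pair lists the symbols known to be true and those known to be false in $X$. If $o^+$ and $o^-$ are disjoint, as they are for any observation received in $\D$, then every symbol outside $o^+\cup o^-$ takes both values in $\comp(o)$. Hence
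\begin{equation}\label{eq:inverse}
\obs(\comp(o))=o.
\end{equation}

\begin{definition}
For $s\in S$ write $\comp(s)$ for $\comp(\Obs(s))$. The \emph{compatibility domain} of $\D$ has the states $\comp(s)$ for $s\in S$, the transitions $(\comp(s),a,\comp(t))$ for $(s,a,t)\in T$, and the initial state $\comp(s_0)$. Its observation function is $\obs$, which by~\eqref{eq:inverse} sends $\comp(s)$ to $\Obs(s)$.
\end{definition}

\begin{definition}
Let $(\E_a)_{a\in A}$ be event models. Call the components of $X\otimes\E_a$ the $a$-successors of $X$. The \emph{domain induced} by $(\E_a)_{a\in A}$ and an initial state $X_0$ consists of the states reachable from $X_0$ in this way, with observation function $\obs$.\footnote{In~\cite{BGO} the states are written as iterated products, while the transitions lead to their components. As in the proof given there, we count each component as a state.} The event models are \emph{behaviourally correct with respect to explicit knowledge} about $\D$ if the domain that they induce from $\comp(s_0)$ is isomorphic to the compatibility domain of $\D$.
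\end{definition}

\subsection{Correctness of the learner of explicit knowledge}

The input of the learner is the \emph{sound and complete set of observed transitions}
\[
\sigma=\{(\Obs(s),a,\Obs(t))\mid(s,a,t)\in T\}.
\]
The learner is Algorithm~\ref{algo:explicit}. Its preconditions are built from the formulas
\[
\textstyle\phi_o=K\bigl(\bigwedge_{p\in o^+}p\wedge\bigwedge_{p\in o^-}\neg p\bigr)\wedge\bigwedge_{p\in P-(o^+\cup o^-)}\neg\mathit{Kw}\,p .
\]
The formula $\phi_o$ says of each symbol whether it is known true, known false or unknown. So it holds at a world of $X$ exactly when $\obs(X)=o$.

\begin{algorithm}[ht]
\For{$a\in A$}{
  start with an empty event model $\E_a$\;
  \For{each $o'$ such that $O=\{o\mid(o,a,o')\in\sigma\}$ is non-empty}{
    add to $\E_a$ a new equivalence class $E_{a,o'}$, made up of all events with precondition $\bigvee_{o\in O}\phi_o$ whose postcondition is $\top$ on $o'^+$ and $\bot$ on $o'^-$\;
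  }
}
\Return{$(\E_a)_{a\in A}$}\;
\caption{$\textsc{Learner}(P,A,\sigma)$, from~\cite{BGO}}\label{algo:explicit}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{BGO}}]\label{thm:explicit}
If $\sigma$ is sound and complete for $\D$, then the event models returned by $\textsc{Learner}(P,A,\sigma)$ are behaviourally correct with respect to explicit knowledge about $\D$.
\end{theorem}

\begin{proof}
Let $o=\Obs(s)$ for some $s\in S$, and let $a\in A$. We compute $\comp(o)\otimes\E_a$. By~\eqref{eq:inverse}, the precondition shared by the events of $E_{a,o'}$ holds everywhere in $\comp(o)$ if $(o,a,o')\in\sigma$, and nowhere otherwise. In the first case the class contributes the single component $\comp(o)\times E_{a,o'}$. The postconditions force all its valuations into $\comp(o')$. Every $t\in\comp(o')$ occurs, since one of the events sets each symbol to its value in $t$.

The components of $\comp(o)\otimes\E_a$ are therefore the sets $\comp(o')$ with $(o,a,o')\in\sigma$. These are exactly the $a$-successors of $\comp(o)$ in the compatibility domain. So the induced domain and the compatibility domain are generated from $\comp(s_0)$ by the same transitions. Both have observation function $\obs$, so they are equal.
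\end{proof}

\section{Learning implicit domain knowledge\label{sec:implicit}}

\subsection{Behavioural equivalence domain and behavioural correctness}

\begin{definition}
A \emph{bisimulation} between deterministic domains $\D$ and $\D'=(S',T',s'_0,\Obs')$ is a relation $Z\subseteq S\times S'$ such that $sZs'$ implies $\Obs(s)=\Obs'(s')$ and $(s\cdot a)Z(s'\cdot a)$ for all $a\in A$. We write $\D\bisim\D'$, and call the domains \emph{bisimilar}, if some bisimulation relates $s_0$ to $s'_0$.
\end{definition}

The usual forth and back conditions both reduce to the condition on successors, because successors exist and are unique. The least relation that contains $(s_0,s'_0)$ and meets this condition is $\{(s_0\cdot\alpha,s'_0\cdot\alpha)\mid\alpha\in A^*\}$. Hence
\begin{equation}\label{eq:bisim}
\D\bisim\D'\quad\text{iff}\quad\Obs(s_0\cdot\alpha)=\Obs'(s'_0\cdot\alpha)\text{ for all }\alpha\in A^*.
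\end{equation}

\begin{definition}
Let $\D^1,\dots,\D^r$ be bisimilar deterministic domains with initial states $s_0^1,\dots,s_0^r$. Their \emph{synchronous composition} has the states $(s_0^1\cdot\alpha,\dots,s_0^r\cdot\alpha)$ for $\alpha\in A^*$, and starts in $(s_0^1,\dots,s_0^r)$. Actions apply coordinatewise, and a tuple gets the observation shared by its coordinates.

The \emph{behavioural equivalence domain} of $\D$ is the synchronous composition of all deterministic domains over $P$ that are bisimilar to $\D$. Any domain isomorphic to it is \emph{behaviourally correct with respect to implicit knowledge} about $\D$.
\end{definition}

\begin{definition}\label{def:complete}
The \emph{observation trace} of a non-empty action sequence $a_1\cdots a_m$ in $\D$ is $(o_0,a_1,o_1,\dots,a_m,o_m)$, where $o_j=\Obs(s_0\cdot a_1\cdots a_j)$. A finite set $\Sigma$ of observation traces of $\D$ is \emph{sound and complete} if it includes all those with $2^{2|P|}$ actions.
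\end{definition}

\subsection{Correctness of the learner of implicit knowledge}

The learner explains a trace by placing a compatible state behind each observation.

\begin{definition}
A \emph{history} for $\tau=(o_0,a_1,o_1,\dots,a_m,o_m)$ is a sequence
\[
h=(t_0,o_0,a_1,t_1,o_1,\dots,a_m,t_m,o_m)\quad\text{with }t_j\in\comp(o_j)\text{ for all }j.
\]
It induces the fragment $\D^h$ with states $t_j$, initial state $t_0$, transitions $(t_{j-1},a_j,t_j)$ and observation pairs $(t_j,o_j)$.
\end{definition}

Algorithms~\ref{algo:histories} and~\ref{algo:domains} are the procedures of~\cite{BGO}, with their inner loops written in set notation.

\begin{algorithm}[ht]
$H:=\{(t,o_0)\mid t\in\comp(o_0)\}$\;
\For{$j=1,\dots,m$}{
  $H:=\{h'=(h,a_j,t,o_j)\mid h\in H,\ t\in\comp(o_j),\ \D^{h'}\text{ is deterministic}\}$\;
}
\Return{$H$}\;
\caption{$\textsc{Histories}(P,\tau)$ for $\tau=(o_0,a_1,o_1,\dots,a_m,o_m)$}\label{algo:histories}
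\end{algorithm}

\begin{algorithm}[ht]
$\mathbb{D}:=\emptyset$\;
\For{each $(h_1,\dots,h_k)\in\prod_i\textsc{Histories}(P,\tau_i)$ with a common first state}{
  $\U:=\D^{h_1}\cup\dots\cup\D^{h_k}$\;
  \lIf{$\U$ is deterministic}{add $\U$ to $\mathbb{D}$}
}
\Return{$\mathbb{D}$}\;
\caption{$\textsc{Domains}(P,\Sigma)$ for $\Sigma=\{\tau_1,\dots,\tau_k\}$}\label{algo:domains}
\end{algorithm}

Call $\U=\D^{h_1}\cup\dots\cup\D^{h_k}$ a \emph{candidate} if each $h_i$ is a history for $\tau_i$, all $h_i$ start in the same state, and $\U$ is deterministic. Every output of $\textsc{Domains}(P,\Sigma)$ is a candidate. Every candidate is also an output: the initial segments of its histories induce fragments contained in $\U$, so Algorithm~\ref{algo:histories} discards none of them.

\begin{lemma}\label{lem:main}
If $\Sigma$ is sound and complete for $\D$, then the candidates are exactly the deterministic domains over $P$ that are bisimilar to $\D$.
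\end{lemma}

\begin{proof}
($\subseteq$) Let $\U=\bigcup_i\D^{h_i}$ be a candidate, with initial state $u_0$. Take any pair of the form $(s,u)=(s_0\cdot\alpha,u_0\cdot\alpha)$ and any $a\in A$. We claim that $u$ has the observation $\Obs(s)$ and has an $a$-successor.

Choose a shortest $\alpha$ leading to $(s,u)$. Its $|\alpha|+1$ prefixes lead to distinct pairs of valuations, since otherwise we could cut out a loop. So $|\alpha a|\leq 2^{2|P|}$, and the actions of some $\tau_i\in\Sigma$ begin with $\alpha a$. The history $h_i$ is a path from $u_0$ in the deterministic fragment $\U$, so after $\alpha$ it is at $u$. There it records the observation $\Obs(s)$ and takes an $a$-transition. This proves the claim.

Every state of $\U$ is reachable, and so occurs in such a pair. Hence $\U$ is a domain, and $\D\bisim\U$ by~\eqref{eq:bisim}.

\smallskip
($\supseteq$) Let $\D'$ be a deterministic domain over $P$ with $\D\bisim\D'$. Run the actions of $\tau_i$ in $\D'$. By~\eqref{eq:bisim} the run produces the observations of $\tau_i$. As these are noiseless, the run is a history $h_i$ for $\tau_i$. The union $\U=\bigcup_i\D^{h_i}$ is contained in $\D'$, so it is deterministic, and hence a candidate.

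By ($\subseteq$), every state of $\U$ has an $a$-transition in $\U$ for every $a$. This must be its only $a$-transition in $\D'$. So no path of $\D'$ from the initial state leaves $\U$. Every state of $\D'$ is reachable, and therefore $\D'=\U$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{BGO}}]\label{thm:implicit}
Let $\D$ be a deterministic domain over $P$, and let $\Sigma$ be a sound and complete set of observation traces for $\D$. The synchronous composition of the members of $\textsc{Domains}(P,\Sigma)$ is behaviourally correct with respect to implicit knowledge about $\D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, this composition and the behavioural equivalence domain of $\D$ have the same factors. They differ at most in the order of the coordinates, so they are isomorphic.
\end{proof}

\subsection{Learning from shorter traces}

The proof of the main theorem is now complete. As a supplement, we note that it uses the length of the traces in one place only. Substituting Moore's partition argument~\cite{Moore} there gives the exact length needed.

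\begin{proposition}\label{prop:sharp}
Let $P\neq\emptyset$ and $n=2^{|P|}$. Lemma~\ref{lem:main} and Theorem~\ref{thm:implicit} remain true if the number $2^{2|P|}=n^2$ in Definition~\ref{def:complete} is replaced by $2n-2$. No learner is behaviourally correct with respect to implicit knowledge about every $\D$ if it only receives the traces with fewer than $2n-2$ actions.
\end{proposition}

\begin{proof}
Only ($\subseteq$) needs a new argument. Let $\U$ be a candidate. Following histories as before, we see that for $|\alpha|\leq 2n-2$ the state $u_0\cdot\alpha$ exists and has the observation $\Obs(s_0\cdot\alpha)$. Every state of $\U$ is reached in at most $n-1$ steps, and $n\leq 2n-2$, so $\U$ is a domain.

The disjoint union of $\D$ and $\U$ has at most $2n$ states. On it, let $x\sim_j y$ mean that $x\cdot\alpha$ and $y\cdot\alpha$ have the same observation whenever $|\alpha|\leq j$. If $\sim_0$ has a single class, then $\D\bisim\U$ by~\eqref{eq:bisim}. Otherwise it has at least two classes. Each $\sim_{j+1}$ refines $\sim_j$, so the two coincide for some $j\leq 2n-2$. For this $j$ we have $s_0\sim_j u_0$. Moreover, $x\sim_j y$ implies $x\sim_{j+1}y$, and hence $x\cdot a\sim_j y\cdot a$ for all $a$. Thus $\sim_j$ restricts to a bisimulation, and $\D\bisim\U$.

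For the last statement, the counter domains of Example~\ref{ex:counter} have the same traces with fewer than $2n-2$ actions, but give different observations after $2n-2$ actions. A behavioural equivalence domain has the same traces as each of its factors. So no single output is correct for both $\mathcal{C}_0$ and $\mathcal{C}_1$.
\end{proof}

\section{Related work\label{sec:related}}

The closest work is that of Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO}. It extends the study of fully observable domains by Bolander and Gierasimczuk~\cite{BG}, and the learning task also appears in Occhipinti Liberman's thesis~\cite{OL}. Earlier exact learners for partially observable deterministic actions are due to Amir and Chang~\cite{AC}. Our numbering and comparisons refer to the arXiv version of~\cite{BGO}; we have not examined the proofs in the thesis or the book version.

In~\cite{BGO}, Theorem~\ref{thm:implicit} is deduced from Lemma~2, whose statement corresponds to our Lemma~\ref{lem:main}. For one inclusion, that proof relates states by their positions in the input traces. It verifies the forth and back conditions separately, using an auxiliary claim that aligns different histories. For the other inclusion, it invokes a lemma equating bisimilarity with trace equivalence, tracks the iterations of the algorithm, and argues from the length of the traces that every transition is visited.

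We instead count pairs of states of the real domain and the candidate, before knowing that the candidate is a domain. This gives universal applicability and bisimilarity together, and no two histories are ever compared. The second inclusion then follows from the first, so it needs no length estimate of its own. The count also settles a case left untreated in the original forth and back checks, which advance one position along a trace and do not consider the last position in the relation. For Theorem~\ref{thm:explicit}, the original proof uses two inductions along paths and then assembles an isomorphism. We compute the successors of one state, and find that the two domains are equal.

The tools themselves are classical. Deterministic domains are Moore machines, and shortening a path in a product of automata is a standard argument (see, e.g.,~\cite{SW}). It appears in~\cite[Proposition~2]{BGO}, where it is applied to two full domains to obtain a finite tell-tale set. Equivalence~\eqref{eq:bisim} is standard too, as is the fact that a reachable automaton has no proper subautomaton with the same initial state. Proposition~\ref{prop:sharp} transfers to domains the known optimal bound $m+n-2$ on the length of a word distinguishing automata with $m$ and $n$ states (see~\cite{Moore,DESW}). Finite sets of experiments that determine a machine's behaviour are studied in conformance testing~\cite{Chow,Vas}, where bisimulations are also used to prove completeness~\cite{VM}.

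\section{Final remarks and future work\label{sec:conclusion}}

\paragraph{The role of the assumptions}
The proof of Lemma~\ref{lem:main} never looks inside a valuation. It needs only a known finite pool of possible states, and a known rule saying which states may produce which observations. Determinism, on the other hand, is used in both inclusions, so non-deterministic domains would need a different argument.

\paragraph{Smaller inputs}
The inclusion ($\supseteq$) holds for any finite non-empty set of observation traces of $\D$ for which ($\subseteq$) holds. To justify a smaller input, it therefore suffices to show that all its candidates are domains bisimilar to $\D$. The test suites of conformance testing are a natural place to look for such inputs.

\end{document}
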